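# Stationary Strategies and Doubly Logarithmic Memory Suffice for Solving Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper improves the guarantee of Non-Stationary Value Iteration (NSVI) for $\gamma$-discounted zero-sum Markov Games (MGs). NSVI stores $m$ strategies, plays them cyclically, and amplifies $L_p$ regression errors by $\frac{2\gamma}{(1-\gamma)(1-\gamma^m)}$. A loss linear in the horizon therefore costs a memory linear in the horizon. We give an algorithm that uses the same kind of regression step and returns stationary strategies for both players. For least-squares errors and any fixed $\zeta>0$, its amplification is $\frac{(\sqrt2+\zeta)\gamma}{1-\gamma}$. Its error term, concentrability included, is smaller than that of NSVI for every period $m$. It reaches the accuracy $O(\gamma^k)$ of $k$ iterations while storing $O(\log\log k)$ fitted functions, at the cost of a factor polylogarithmic in $k$ in the number of regressions. A similar bound holds for every error norm with exponent above 1. We also show that the error term is optimal up to a constant factor among all algorithms, whatever their memory and the form of their strategies.

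## 1 Introduction

Two-player zero-sum Markov Games (MGs) [14] extend Markov Decision Processes (MDPs) to sequential decisions against an opponent. Large games are usually solved by Approximate Dynamic Programming (ADP), in which each Bellman backup is replaced by a regression. Error propagation analysis asks how the regression errors affect the final strategy.

For Value Iteration (VI), an error $\epsilon$ in $L_p$-norm gives a loss of order $C\epsilon/(1-\gamma)^2$, where $C$ is a concentrability coefficient. This holds in MDPs [10] and in MGs [12]. The quadratic dependency on the horizon $1/(1-\gamma)$ is tight for VI [13], and it can also be caused by sampling errors [4]. Scherrer and Lesner [13] reduced it to $\frac{1}{(1-\gamma)(1-\gamma^m)}$ by cycling through the last $m$ policies. Pérolat, Piot, Scherrer and Pietquin [11, Theorem 1] proved the corresponding $L_p$ bound for MGs. This factor is tight for their algorithm, Non-Stationary Value Iteration (NSVI) [9]. To be linear in the horizon, NSVI must thus store and play about $1/(1-\gamma)$ strategies.

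Later work obtained a linear dependency with stationary policies in MDPs. Xie and Jiang [18] replace the sequence of regressions by a global minimax problem over the function class. Mirror Descent Value Iteration (MDVI), analyzed by Vieillard et al. [17] and Kozuno et al. [7], keeps the regressions and is the closest earlier work. Its policy is built from a weighted sum of past fits, and a linear dependency requires at least about $1/(1-\gamma)$ of them. Unless the function class is closed under averaging, these fits must all be stored. This storage problem has also been studied for policy iteration [8, 16]. In turn-based games, monotone updates yield stationary strategies, but they rely on error bounds that hold at every state [15].

This paper introduces Stacked Value Iteration (SVI). The main result is that, in simultaneous MGs with arbitrary $L_p$ regression errors, SVI has four properties at once:

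- its strategies are stationary;
- its loss is linear in the horizon, with no logarithmic factor;
- it needs only polylogarithmically more regressions than VI;
- the number of fits it stores is doubly logarithmic in the number of iterations.

To our knowledge, the first two properties had not been obtained together for regression-based schemes in MGs. The memory bound appears to be new even for MDPs.

Section 2 fixes the notation. Section 3 describes SVI and states its guarantees. Section 4 gives a lower bound and Section 5 compares the algorithms. The appendices contain the proofs.

## 2 Background

A two-player zero-sum MG has a finite state space $S$, finite action sets $A^1(s)$ and $A^2(s)$, a transition kernel $P(s'|s,a^1,a^2)$, a reward $r(s,a^1,a^2)$ with $|r|\le R_{\max}$, and a discount factor $\gamma\in(0,1)$. Player 1 maximizes and Player 2 minimizes. A pair of stationary mixed strategies $(\mu,\nu)$ induces a kernel $\mathcal P_{\mu,\nu}$ and a reward $r_{\mu,\nu}$ on $S$. The Bellman operators are

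$$\mathcal T_{\mu,\nu}v=r_{\mu,\nu}+\gamma\mathcal P_{\mu,\nu}v,\qquad \mathcal Tv=\max_\mu\min_\nu\mathcal T_{\mu,\nu}v .$$

Their fixed points are $v_{\mu,\nu}$ and the optimal value $v^*$. Inequalities, maxima and absolute values of functions are understood state by state.

A pair $(\mu,\nu)$ is *greedy* for $u$ if $\mathcal T_{\mu',\nu}u\le\mathcal Tu\le\mathcal T_{\mu,\nu'}u$ for all $\mu',\nu'$. It is found by solving one matrix game per state. The values against a best response are $v_\mu=\min_{\nu'}v_{\mu,\nu'}$ and $\hat v_\nu=\max_{\mu'}v_{\mu',\nu}$, and both are attained by stationary responses. Since $v_\mu\le v^*\le\hat v_\nu$, a bound on the duality gap $\hat v_\nu-v_\mu$ bounds the losses of both players.

Let $V=R_{\max}/(1-\gamma)$ and $\mathcal B=[-V,V]^S$. We write $[f]$ for the truncation of $f$ to $[-V,V]$. An *evaluation step* takes a pair $(\mu,\nu)$ and a function $v\in\mathcal B$, and returns a *fit*

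$$\mathrm{Fit}(\mathcal T_{\mu,\nu}v)=\mathcal T_{\mu,\nu}v+\epsilon .$$

The target lies in $\mathcal B$, so truncating the fit can only decrease $|\epsilon|$. We therefore assume that all fits lie in $\mathcal B$. The errors may depend on the past in any way. As in [11, Theorem 1], matrix games are solved exactly.

Let $\rho$ and $\sigma$ be distributions on $S$, and let $\|f\|_{p,\rho}=(\sum_s\rho(s)|f(s)|^p)^{1/p}$. Throughout, $p\in[1,\infty)$, the exponents $q,q'\in[1,\infty]$ satisfy $\frac1q+\frac1{q'}=1$, and

$$\tau=1-\frac1{pq'}\in[0,1].$$

Least-squares errors correspond to $pq'=2$, that is, $\tau=\frac12$. We denote by $\epsilon_{\max}$ the largest value of $\|\epsilon\|_{pq',\sigma}$ over the evaluation steps of a run. The concentrability coefficients are

$$c_q(t)=\sup_{\mu_1,\nu_1,\dots,\mu_t,\nu_t}\left\|\frac{d(\rho\mathcal P_{\mu_1,\nu_1}\cdots\mathcal P_{\mu_t,\nu_t})}{d\sigma}\right\|_{q,\sigma},\qquad \mathcal C_q=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}c_q(t).$$

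We also use the stochastic matrix $\mathcal N_{\mu,\nu}=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathcal P_{\mu,\nu}^t$ and an occupancy coefficient in the style of [18]:

$$\mathcal K_q=\sup_{\mu,\nu}\left\|\frac{d(\rho\mathcal N_{\mu,\nu})}{d\sigma}\right\|_{q,\sigma}.$$

The triangle inequality gives $\mathcal K_q\le\mathcal C_q$. A coefficient is infinite if a density does not exist, and each bound below assumes that its coefficient is finite.

## 3 Algorithms

This section recalls the guarantee of NSVI, then presents SVI and its two performance bounds.

### 3.1 Non-Stationary Value Iteration

NSVI runs $k$ iterations $v_j=\mathrm{Fit}(\mathcal Tv_{j-1})$ and cycles through the last $m<k$ greedy strategies. Let $v_{k,m}$ be the value of this cycle against a best response. Theorem 1 of [11] states that, up to a term decaying like $\gamma^k$,

$$\|v^*-v_{k,m}\|_{p,\rho}\le\frac{2\gamma\,(\mathcal C_q^{1,k,0,m})^{1/p}}{(1-\gamma)(1-\gamma^m)}\,\epsilon_{\max},\tag{1}$$

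where

$$\mathcal C_q^{1,k,0,m}=\frac{(1-\gamma)(1-\gamma^m)}{\gamma-\gamma^k}\sum_{i=1}^{k-1}\sum_{j\ge0}\gamma^{i+jm}c_q(i+jm).$$

Every $t\ge1$ can be written $i+jm$ with $1\le i\le m\le k-1$. Hence $\mathcal C_q\le\mathcal C_q^{1,k,0,m}/(1-\gamma^m)$, and since $p\ge1$,

$$\mathcal C_q^{1/p}\le\frac{(\mathcal C_q^{1,k,0,m})^{1/p}}{1-\gamma^m}\qquad\text{for all }m<k.\tag{2}$$

### 3.2 Stacked Value Iteration (SVI)

**The stack.** SVI keeps a stack of *records*. A record $(\theta_j,\tilde z_j,z_j)$ consists of a weight $\theta_j>0$ and two fits. Reading the stack from the bottom, with $\xi_0=0$, defines a *value* $v_j$ and a *carry* $\xi_j$ for each record:

$$v_j=\big[\tilde z_j+\xi_{j-1}/\theta_j\big],\qquad \xi_j=\xi_{j-1}+\theta_j(z_j-v_j).\tag{3}$$

For a whole stack, let $\lambda=\sum_j\theta_j$ and $u=\sum_j\theta_jv_j$, and let $\xi$ be the last carry. All three are zero for the empty stack. The functions $v_j$, $u$ and $\xi$ are never fitted or stored. At any state, they are computed by one pass through (3).

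**The backup.** Let $\mathcal T(\lambda,u)=\max_\mu\min_\nu(\lambda r_{\mu,\nu}+\gamma\mathcal P_{\mu,\nu}u)$. The *backup of weight $\theta$* on a stack is the operator

$$\mathcal Gv=\frac{\mathcal T(\lambda+\theta,\,u+\theta v)-\mathcal T(\lambda,u)}{\theta}.\tag{4}$$

On the empty stack, $\mathcal G=\mathcal T$. In general, $\mathcal Gv=\mathcal T_{\mu,\nu}v$ for a pair $(\mu,\nu)$ obtained from the two matrix games in (4) (Lemma 1). Thus $\mathrm{Fit}(\mathcal Gv)$ is an ordinary evaluation step, and dividing by $\theta$ does not enlarge the target.

**The algorithm.** SVI has three integer parameters: a width $n\ge1$, a depth $\ell\ge0$, and a number of iterations $k=2^h$ with $h\ge1$.

> **SVI$(n,\ell,k)$.** Start from the empty stack and call Push$(0)$ $n$ times. Return a greedy pair $(\mu,\nu)$ for the function $u$ of the final stack.
>
> **Push$(i)$.** Let $\theta=1/(n2^i)$. Let $\xi$ be the carry and $\mathcal G$ the backup of weight $\theta$, both for the stack as it is when the call starts.
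>
> 1. If $i<\ell$, call Push$(i+1)$ twice, and let $w$ be the mean of the values of the two new records. If $i=\ell$, let $w=\text{Anchor}(\hat F)$, where $\hat F(x)=[\mathrm{Fit}(\mathcal Gx)+\xi/\theta]$.
> 2. Compute $\tilde z=\mathrm{Fit}(\mathcal Gw)$. Then discard the records and fits created in step 1.
> 3. With $v=[\tilde z+\xi/\theta]$, compute $z=\mathrm{Fit}(\mathcal Gv)$. Put the record $(\theta,\tilde z,z)$ on the stack.
>
> **Anchor$(\hat F)$.**
>
> - Phase 0: set $x\leftarrow0$ and repeat $x\leftarrow\hat F(x)$ $k$ times.
> - Phase $j$, for $j=1,\dots,h-1$: set $\bar x\leftarrow x$ and $\eta\leftarrow2^j/k$, and repeat $x\leftarrow\hat F(\eta\bar x+(1-\eta)x)$ $k$ times.
> - Return $x$.

SVI satisfies the following guarantee.

**Theorem 1.** *SVI$(n,\ell,k)$ holds at most $2(n+\ell)+1$ fits at any time and performs at most $n2^\ell(hk+4)$ evaluation steps, where $h=\log_2k$. The stationary strategies it returns satisfy*

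$$\|v^*-v_\mu\|_{p,\rho}\le\|\hat v_\nu-v_\mu\|_{p,\rho}\le\frac{(2^\tau+2\Lambda)\,\gamma\,\mathcal C_q^{1/p}}{1-\gamma}\,\epsilon_{\max}+\frac{4\gamma^{k+1}V}{1-\gamma},$$

*with*

$$\Lambda=n^{-\tau}\Big(4\sum_{i=0}^{\ell-1}2^{-i\tau}+(8h+3)\,2^{-\ell\tau}\Big).$$

*Proof.* See Appendix E. □

**Corollary 1.** *Assume $pq'>1$ and fix $\zeta>0$. Take $\ell=\lceil\tau^{-1}\log_2(8h+3)\rceil$ and $n=\lceil(18/(\tau\zeta))^{1/\tau}\rceil$. Then*

$$\|\hat v_\nu-v_\mu\|_{p,\rho}\le\frac{(2^\tau+\zeta)\,\gamma\,\mathcal C_q^{1/p}}{1-\gamma}\,\epsilon_{\max}+\frac{4\gamma^{k+1}V}{1-\gamma}.\tag{5}$$

*The algorithm stores $O(\log\log k)$ fits and performs $O(k(\log k)^{1+1/\tau})$ evaluation steps. The implied constants depend only on $\tau$ and $\zeta$.*

*Proof.* By concavity, $1-2^{-\tau}\ge\tau/2$ on $[0,1]$. So $\Lambda\le n^{-\tau}(8/\tau+1)\le9n^{-\tau}/\tau\le\zeta/2$. The resource bounds follow from Theorem 1 and $2^\ell\le2(8h+3)^{1/\tau}$. □

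**Remark 1.** Let $1<pq'<\infty$ and $\zeta<2-2^\tau$. By (2), the coefficient of $\epsilon_{\max}$ in (5) is strictly smaller than the one in (1), for every period $m<k$. Moreover, (5) covers both players.

**Remark 2.** With the same $\ell$ and $n=1$, the constant $2^\tau+2\Lambda$ is at most $20/\tau$. The final function $u$ is then a single fit. The output has the same form as that of plain VI, and its loss is still linear in the horizon.

**Remark 3.** The proof rests on the carry. The Bellman residual of the output is an average of $n$ regression errors, minus the carry. Because of the truncation in (3), the carry left by successive records is governed by the *maximum* of their mismatches $|z_j-\tilde z_j|$ and not by their sum (Lemma 2). At depth $i$ there are $M=n2^i$ records, each of weight $1/M$. The maximum of $M$ errors has norm at most $M^{1-\tau}\epsilon_{\max}$, so depth $i$ contributes only $O(M^{-\tau}\epsilon_{\max})$. These contributions are summable.

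Several ingredients are borrowed. In MDPs, the difference (4) is the update of Speedy Q-learning [2] and of MDVI in the form used in [7]. Feeding a carry into the next term goes back to compensated summation [6]. Summing maxima over dyadic scales is Kolmogorov's chaining. The routine Anchor combines Halpern's anchoring [5] with the doubling weights of recursive regularization [1, 3]. It only serves to reduce the depth, since phase 0 alone gives the loss bound of Theorem 1 with $2k$ in place of $8h$. The new element is the truncated carry, together with the recursive compression it allows.

**Remark 4.** As in [11], a sample-based implementation works with state-action values. Consider the larger game whose states are the triples $x=(s,a^1,a^2)$, and in which each player chooses an action for every possible next state. Let $\mathrm{val}$ denote the value of a matrix game. In the larger game, (4) reads

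$$\mathcal Gv(x)=E_{s'\sim P(\cdot|x)}\Big[r(x)+\gamma\,\frac{\mathrm{val}\,(u+\theta v)(s',\cdot,\cdot)-\mathrm{val}\,u(s',\cdot,\cdot)}{\theta}\Big].$$

The quantity inside the expectation lies in $[-V,V]$. One sampled transition therefore gives an unbiased regression label with the usual range. No rollout and no best response is needed.

### 3.3 Averaging of the Errors

When $pq'=1$, Theorem 1 with $n=1$ and $\ell=0$ stores three fits and loses a factor $O(\log k)$. Increasing the width removes this factor. It also replaces $\mathcal C_q$ by $\mathcal K_q$ and lets errors cancel. The next bound is the counterpart for MGs of [17, Theorem 1].

**Theorem 2.** *Let $\bar\epsilon$ be the mean of the errors of the fits $z_1,\dots,z_n$ in the final stack. For all parameters, and for all exponents including $pq'=1$,*

$$\|\hat v_\nu-v_\mu\|_{p,\rho}\le\frac{\gamma}{1-\gamma}\Big(2^\tau\,\mathcal K_q^{1/p}\,\|\bar\epsilon\|_{pq',\sigma}+\frac{4V}{n}\Big).$$

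*Proof.* See Appendix E. □

## 4 A Lower Bound

We now show that more memory, more regressions or non-stationary play cannot improve much on these bounds. Consider games whose reward depends only on the state. The algorithm knows everything except the reward. It may perform any number of exact greedy steps, and any number of evaluation steps with errors of norm at most $\epsilon_{\max}$. It may be randomized and may return a history-dependent strategy $\pi$, whose value against a best response is denoted $v_\pi$. Both NSVI and SVI fit this description, because such a reward only adds a constant to each matrix game.

**Theorem 3.** *Fix $\gamma$, $p$, $q$, $\epsilon_{\max}>0$ and an integer $L\ge2$. For every such algorithm, there are a game with $\mathcal C_q=\mathcal K_q=L^{1/q'}$ and admissible errors for which*

$$E\,\|v^*-v_\pi\|_{p,\rho}\ge\Big(1-\frac1L\Big)\frac{\gamma\,\mathcal C_q^{1/p}}{1-\gamma}\,\epsilon_{\max}.$$

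*If $q'=\infty$, the right-hand side can be doubled.*

*Proof.* See Appendix F. □

**Remark 5.** Letting $L$ grow shows that the best possible constant lies between $1$ and $2^\tau$. For least-squares errors, it lies between $1$ and $\sqrt2$. It equals $2^\tau$ when $pq'=1$ and when $pq'=\infty$.

## 5 A Comparison

Let $H=1/(1-\gamma)$. The table lists the schemes that use only regression or evaluation steps. Concentrability coefficients are omitted.

| Algorithm | Setting | Strategy | Amplification of $\epsilon_{\max}$ | Stored fits or strategies |
|---|---|---|---|---|
| VI [12] | MGs | stationary | $2\gamma H^2$ | $O(1)$ |
| NSVI [11] | MGs | period $m$ | $2\gamma H/(1-\gamma^m)$ | $m$ |
| PSDP2 [11] | MGs | non-stationary | $4H$ | $2k$ |
| MDVI [17, 7] | MDPs | stationary | $O(H)$ | $\Omega(H)$ for a general class |
| SVI, $pq'>1$ | MGs | stationary | $(2^\tau+\zeta)\gamma H$ | $O(\log\log k)$ |

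The entry for MDVI comes from its two analyses. In [17], averaging $k$ fits leaves a remainder of order $HV/k$. In [7], the fits have geometric weights of ratio $\alpha$, and the bound for the last policy contains a term of order $(1-\alpha)H^2\epsilon_{\max}$. With a linear architecture the weighted sum can be stored as one function, so the memory gain of SVI over MDVI concerns nonlinear classes such as trees and neural networks.

For SVI, $k$ of order $H\log(V/\epsilon_{\max})$ makes the last term of (5) negligible. The memory is then doubly logarithmic in the horizon. The coefficient $\mathcal C_q$ is the limit, as $k\to\infty$, of the coefficient of PSDP2. The algorithm PSDP1 of [11] has a smaller coefficient, which we do not match, but it solves a control problem at every iteration.

Two points qualify this comparison. First, SVI performs more regressions than NSVI, by a factor $O(\log^3k)$ for least squares. Its constants are large and have not been optimized, and we report no experiments. Second, each bound is expressed through the errors of its own run, as in [11]. The targets of SVI have the same form and range as those of NSVI, but they are different functions. A common bound on $\epsilon_{\max}$ applies when the regression is accurate for all bounded backups, for instance with state-action values under linear or smooth dynamics and rewards. Closure of the function class under $\mathcal T$ alone does not ensure this.

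## 6 Conclusion

In zero-sum MGs with $L_p$ regression errors, the optimal dependency on the horizon requires neither non-stationary strategies nor a memory proportional to the horizon. SVI attains it with stationary strategies and $O(\log\log k)$ stored fits whenever the exponent of the error norm exceeds 1.

We do not know whether a constant number of fits suffices, or whether a doubly logarithmic number suffices when $pq'=1$. The exact constant for $1<pq'<\infty$ also remains open.

## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. In *Proc. of NeurIPS*, 2018.

[2] M. G. Azar, R. Munos, M. Ghavamzadeh, and H. J. Kappen. Speedy Q-learning. In *Proc. of NIPS*, 2011.

[3] L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. arXiv:2208.05925, 2022.

[4] Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

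[5] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 1967.

[6] W. Kahan. Further remarks on reducing truncation errors. *Communications of the ACM*, 1965.

[7] T. Kozuno, W. Yang, N. Vieillard, et al. KL-entropy-regularized RL with a generative model is minimax optimal. arXiv:2205.14211, 2022.

[8] N. Lazic, D. Yin, Y. Abbasi-Yadkori, and C. Szepesvári. Improved regret bound and experience replay in regularized policy iteration. In *Proc. of ICML*, 2021.

[9] B. Lesner and B. Scherrer. Non-stationary approximate modified policy iteration. In *Proc. of ICML*, 2015.

[10] R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 2007.

[11] J. Pérolat, B. Piot, B. Scherrer, and O. Pietquin. On the use of non-stationary strategies for solving two-player zero-sum Markov games. In *Proc. of AISTATS*, 2016.

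[12] J. Pérolat, B. Scherrer, B. Piot, and O. Pietquin. Approximate dynamic programming for two-player zero-sum Markov games. In *Proc. of ICML*, 2015.

[13] B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *Proc. of NIPS*, 2012.

[14] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 1953.

[15] A. Sidford, M. Wang, L. F. Yang, and Y. Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. In *Proc. of AISTATS*, 2020.

[16] StaQ: a finite memory approach to discrete action policy mirror descent. arXiv:2506.13862, 2025.

[17] N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos, and M. Geist. Leverage the average: an analysis of KL regularization in reinforcement learning. In *Proc. of NeurIPS*, 2020.

[18] T. Xie and N. Jiang. $Q^*$ approximation schemes for batch reinforcement learning: a theoretical comparison. In *Proc. of UAI*, 2020.

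## A The Backup

For $f\ge0$, define

$$\Gamma f(s)=\gamma\max_{a^1,a^2}\sum_{s'}P(s'|s,a^1,a^2)f(s').$$

The operator $\Gamma$ is monotone, subadditive and positively homogeneous, and $\|\Gamma f\|_\infty\le\gamma\|f\|_\infty$.

**Lemma 1.** *Let $\mathcal G$ be the backup of weight $\theta$ on some stack.*

*(a) For every $v$, there is a pair $(\mu,\nu)$ such that $\mathcal Gv=\mathcal T_{\mu,\nu}v$.*

*(b) For all $v,v'$, we have $|\mathcal Gv-\mathcal Gv'|\le\Gamma|v-v'|$.*

*(c) Suppose that $b$ records of weight $\theta/b$, with values $v_1,\dots,v_b$, are added to this stack. Let $\mathcal G_j$ be the backup of weight $\theta/b$ on the stack lying below the $j$-th of them. Then $\mathcal G\big(\frac1b\sum_jv_j\big)=\frac1b\sum_j\mathcal G_jv_j$.*

*Proof.* Fix a state $s$. Let $M$ be the matrix with entries $\lambda r(s,a^1,a^2)+\gamma\sum_{s'}P(s'|s,a^1,a^2)u(s')$. Let $Q$ be the same matrix with $(1,v)$ in place of $(\lambda,u)$. Then $\theta\,\mathcal Gv(s)=\mathrm{val}(M+\theta Q)-\mathrm{val}\,M$.

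(a) Let $(x,y)$ be a saddle point of $M$ and $(x',y')$ a saddle point of $M+\theta Q$. Then

$$\mathrm{val}(M+\theta Q)\le x'^\top(M+\theta Q)y\le\mathrm{val}\,M+\theta\,x'^\top Qy,$$

$$\mathrm{val}(M+\theta Q)\ge x^\top(M+\theta Q)y'\ge\mathrm{val}\,M+\theta\,x^\top Qy'.$$

So $x^\top Qy'\le\mathcal Gv(s)\le x'^\top Qy$. By continuity, some pair on the segment from $(x,y')$ to $(x',y)$ has payoff $\mathcal Gv(s)$ in $Q$. We take this pair as $(\mu(\cdot|s),\nu(\cdot|s))$.

(b) The value of a matrix game is 1-Lipschitz for the entrywise maximum norm. Replacing $v$ by $v'$ changes each entry of $M+\theta Q$ by at most $\theta\,\Gamma|v-v'|(s)$.

(c) Adding the $j$-th record changes $\mathcal T(\lambda,u)$ by $\frac\theta b\mathcal G_jv_j$. These changes sum to $\mathcal T(\lambda+\theta,u+\frac\theta b\sum_jv_j)-\mathcal T(\lambda,u)$, which equals $\theta\,\mathcal G(\frac1b\sum_jv_j)$. □

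## B The Carry

**Lemma 2.** *Suppose that $b$ records of weight $\theta/b$ are added to a stack with carry $\xi_0$. Denote their fits, values and carries by $\tilde z_j,z_j,v_j,\xi_j$ for $j=1,\dots,b$. Let $\bar v$ and $\bar z$ be the means of the $v_j$ and of the $z_j$, and let $\Delta=\max_j|z_j-\tilde z_j|$.*

*(a) If $\xi_0=0$, then $|\xi_b|\le\theta\Delta/b$.*

*(b) For any $\xi_0$, we have $\big|[\bar z+\xi_0/\theta]-\bar v\big|\le\Delta/b$.*

*Proof.* We work at a fixed state and write $\omega=\theta/b$. Suppose that $\xi_j>\omega\Delta$ for some $j\ge1$. By (3),

$$\tilde z_j+\xi_{j-1}/\omega-v_j=\xi_j/\omega+\tilde z_j-z_j>0 .$$

The number $\tilde z_j+\xi_{j-1}/\omega$ thus exceeds its own truncation $v_j$, which forces $v_j=V$. Since $z_j\le V$, we obtain

$$\xi_{j-1}=\xi_j+\omega(V-z_j)\ge\xi_j>\omega\Delta .$$

By backward induction,

$$\xi_b>\omega\Delta\quad\Longrightarrow\quad v_1=\dots=v_b=V\ \text{ and }\ \xi_0\ge\xi_b .$$

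Symmetrically, $\xi_b<-\omega\Delta$ implies $v_1=\dots=v_b=-V$ and $\xi_0\le\xi_b$.

(a) If $\xi_0=0$, both cases are impossible.

(b) Summing (3) gives $\bar z+\xi_0/\theta=\bar v+\xi_b/\theta$. There are three cases.

- If $|\xi_b|\le\omega\Delta$, the claim holds because truncation is 1-Lipschitz and $[\bar v]=\bar v$.
- If $\xi_b>\omega\Delta$, then $\bar v=V$ and $[\bar v+\xi_b/\theta]=V$, so the left-hand side is zero.
- If $\xi_b<-\omega\Delta$, the same argument applies with $-V$. □

## C A Seminorm for Error Propagation

Define

$$\|f\|_\star=\sup_{j\ge0}\ \sup_{\mu,\nu}\ \big\|\mathcal N_{\mu,\nu}\Gamma^j|f|\big\|_{p,\rho}.$$

By the properties of $\Gamma$, this is a seminorm and it is monotone in $|f|$. It also satisfies $\|f\|_\star\le\|f\|_\infty$ and $\|\Gamma|f|\|_\star\le\|f\|_\star$.

**Lemma 3.** *(a) For all $f,\mu,\nu$, we have $\|\mathcal N_{\mu,\nu}|f|\|_{p,\rho}\le\mathcal K_q^{1/p}\|f\|_{pq',\sigma}$.*

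*(b) For all $f_1,\dots,f_M$, we have $\big\|\max_a|f_a|\big\|_\star\le M^{1-\tau}\,\mathcal C_q^{1/p}\max_a\|f_a\|_{pq',\sigma}$.*

*Proof.* (a) By the inequalities of Jensen and Hölder,

$$\|\mathcal N_{\mu,\nu}|f|\|_{p,\rho}^p\le\rho\mathcal N_{\mu,\nu}|f|^p\le\mathcal K_q\|f\|_{pq',\sigma}^p .$$

(b) Let $f=\max_a|f_a|$. The maximum in $\Gamma$ is attained at each state. So $\Gamma^jf=\gamma^j\mathcal P_1\cdots\mathcal P_jf$, where each $\mathcal P_i$ is the kernel of a pair of pure strategies. The same two inequalities and $\gamma^{jp}\le\gamma^j$ give

$$\|\mathcal N_{\mu,\nu}\Gamma^jf\|_{p,\rho}^p\le\gamma^{j}\rho\mathcal N_{\mu,\nu}\mathcal P_1\cdots\mathcal P_jf^p\le(1-\gamma)\sum_{t\ge1}\gamma^{t+j-1}c_q(t+j)\,\|f\|_{pq',\sigma}^p\le\mathcal C_q\|f\|_{pq',\sigma}^p .$$

It remains to show that $\|f\|_{pq',\sigma}\le M^{1-\tau}\max_a\|f_a\|_{pq',\sigma}$. For $pq'<\infty$, this follows from $f^{pq'}\le\sum_a|f_a|^{pq'}$. For $pq'=\infty$, it is immediate. □

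The next lemma is the classical passage from a Bellman residual to a loss (see [10, 18]), written for the duality gap.

**Lemma 4.** *Let $(\mu,\nu)$ be greedy for $u$, and suppose that $u-\mathcal Tu=e-\xi$. Then*

$$\|\hat v_\nu-v_\mu\|_{p,\rho}\le\frac\gamma{1-\gamma}\Big(2^\tau\mathcal K_q^{1/p}\|e\|_{pq',\sigma}+2\|\xi\|_\star\Big).$$

*Proof.* Let $\nu'$ be a stationary best response to $\mu$, and $\mu'$ one to $\nu$. By greediness,

$$u-v_\mu=(I-\gamma\mathcal P_{\mu,\nu'})^{-1}(u-\mathcal T_{\mu,\nu'}u)\le(I-\gamma\mathcal P_{\mu,\nu'})^{-1}(u-\mathcal Tu),$$

$$\hat v_\nu-u=(I-\gamma\mathcal P_{\mu',\nu})^{-1}(\mathcal T_{\mu',\nu}u-u)\le-(I-\gamma\mathcal P_{\mu',\nu})^{-1}(u-\mathcal Tu).$$

We add these inequalities and use $(I-\gamma\mathcal P)^{-1}=I+\frac\gamma{1-\gamma}\mathcal N$ for each pair. With $e^+$ and $e^-$ the positive and negative parts of $e$,

$$0\le\hat v_\nu-v_\mu\le\frac\gamma{1-\gamma}\Big(\mathcal N_{\mu,\nu'}e^++\mathcal N_{\mu',\nu}e^-+\mathcal N_{\mu,\nu'}|\xi|+\mathcal N_{\mu',\nu}|\xi|\Big).$$

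Each of the last two terms has $L_{p,\rho}$-norm at most $\|\xi\|_\star$. Since $e^+$ and $e^-$ have disjoint supports, $\|e^+\|_{pq',\sigma}+\|e^-\|_{pq',\sigma}\le2^\tau\|e\|_{pq',\sigma}$. Lemma 3(a) concludes the proof. □

## D The Anchored Iteration

**Lemma 5.** *Let $X$ be a finite set, and let $\|\cdot\|$ be a seminorm on $\mathbb R^X$ with $\|\cdot\|\le\|\cdot\|_\infty$. Let $F$ map $[-V,V]^X$ into itself. Assume that $F$ is a $\gamma$-contraction for $\|\cdot\|_\infty$ and is nonexpansive for $\|\cdot\|$. Assume that each call $\hat F(x)$ returns an element of $[-V,V]^X$ with $\|\hat F(x)-Fx\|\le\delta$. Then $w=\mathrm{Anchor}(\hat F)$ satisfies*

$$\|Fw-w\|\le2\gamma^kV+8h\delta .$$

*Proof.* Let $x_j$ be the iterate at the end of phase $j$, so that $w=x_{h-1}$. Let $\eta_j=2^j/k$ for $0\le j\le h$. Set $y_0=F^k0$. For $1\le j\le h-1$, let $y_j$ be the fixed point of the $\|\cdot\|_\infty$-contraction

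$$F_jy=F\big(\eta_jx_{j-1}+(1-\eta_j)y\big).$$

Define $a_j=\|x_j-y_j\|$ and

$$R_0=\gamma^kV,\qquad R_{j+1}=R_j+2\eta_{j+1}a_j=R_j+4\eta_ja_j .$$

We first show by induction that $\|Fy_j-y_j\|\le R_j$. For $j=0$, this follows from the contraction property and $\|F0\|_\infty\le V$. For $j\ge1$,

$$\|y_j-y_{j-1}\|\le\|F_jy_j-Fy_{j-1}\|+R_{j-1}\le\eta_ja_{j-1}+(1-\eta_j)\|y_j-y_{j-1}\|+R_{j-1}.$$

Hence $\eta_j\|y_j-y_{j-1}\|\le\eta_ja_{j-1}+R_{j-1}$, and the triangle inequality gives

$$\eta_j\|y_j-x_{j-1}\|\le2\eta_ja_{j-1}+R_{j-1}=R_j.\tag{6}$$

Therefore $\|Fy_j-y_j\|=\|Fy_j-F_jy_j\|\le\eta_j\|y_j-x_{j-1}\|\le R_j$, which completes the induction.

Next we bound $R_h$. Since $F$ is nonexpansive, $a_0\le k\delta$, so $R_1\le R_0+4\delta$. For $j\ge1$, phase $j$ applies $F_j$ $k$ times from $x_{j-1}$, with errors at most $\delta$. The map $F_j$ is $(1-\eta_j)$-Lipschitz for $\|\cdot\|$, so

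$$a_j\le(1-\eta_j)^k\|x_{j-1}-y_j\|+\delta/\eta_j .$$

With (6), this gives $\eta_ja_j\le e^{-2^j}R_j+\delta$, and thus $R_{j+1}\le(1+4e^{-2^j})R_j+4\delta$. Since $2^j\ge2j$,

$$\prod_{j\ge1}(1+4e^{-2^j})\le\exp\Big(\frac4{e^2-1}\Big)<2 .$$

It follows that $R_h\le2(R_0+4h\delta)$. Finally, $\eta_h=1$, so $\|Fw-w\|\le R_{h-1}+2a_{h-1}=R_h$. □

## E Proofs of Theorems 1 and 2

We fix one complete run. All arguments are deterministic, so the way in which the errors were produced plays no role. Every argument of $\mathcal G$ in the algorithm is a convex combination of elements of $\mathcal B$. By Lemma 1(a), every call to Fit is therefore a valid evaluation step.

**Resources.** There are $n2^\ell$ calls to Anchor, each with $hk$ evaluation steps. There are fewer than $2n2^\ell$ calls to Push, each with two further steps. The total is at most $n2^\ell(hk+4)$.

When Push$(i)$ starts, the stack has at most $n-1$ records of depth $0$ and at most one record of each depth $1,\dots,i$. These hold at most $2(n-1+i)$ fits.

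- If $i=\ell$, the call needs at most three more fits at a time: one for $\bar x$, one for $x$, and the one being computed.
- If $i<\ell$, outside its recursive calls it needs at most five more: four for its two children and one for $\tilde z$.

In both cases the total is at most $2(n+\ell)+1$.

**The final residual.** The final stack consists of $n$ records of weight $1/n$. Let $\xi$ be its carry. By (3), $\xi=\frac1n\sum_jz_j-u$. Lemma 1(c), applied to the empty stack with $\theta=1$ and $b=n$, gives $\frac1n\sum_jz_j=\mathcal Tu+\bar\epsilon$. Hence

$$u-\mathcal Tu=\bar\epsilon-\xi.\tag{7}$$

Let $\Delta_i$ be the pointwise maximum of $|z-\tilde z|$ over the records created by all $n2^i$ calls Push$(i)$, including records that were later discarded. Lemma 2(a) gives

$$|\xi|\le\Delta_0/n.\tag{8}$$

**Proof of Theorem 2.** Fits lie in $\mathcal B$, so $\Delta_0\le2V$ and $\|\xi\|_\star\le2V/n$. Apply Lemma 4 to (7). □

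**Proof of Theorem 1.** Write $\mathcal E=\mathcal C_q^{1/p}\epsilon_{\max}$ and $M_i=n2^i$. In a call to Push, write $\tilde z=\mathcal Gw+\tilde\epsilon$ and $z=\mathcal Gv+\epsilon$, and let $\xi_0$ be the carry when the call starts. By Lemma 1(b),

$$|z-\tilde z|\le\Gamma|v-w|+|\epsilon-\tilde\epsilon|.\tag{9}$$

*Calls of depth $i<\ell$.* Let $z',z''$ be the second fits of the two children, and let $\epsilon',\epsilon''$ be their errors. Put $\bar z=\frac12(z'+z'')$. Lemma 1(c) with $b=2$ gives $\mathcal Gw=\bar z-\frac12(\epsilon'+\epsilon'')$. Therefore

$$\tilde z-\bar z=\tilde\epsilon-\tfrac12(\epsilon'+\epsilon'').$$

Recall that $v=[\tilde z+\xi_0/\theta]$ and that $w$ is the mean of the values of the children. Lemma 2(b) gives

$$|v-w|\le\big|[\bar z+\xi_0/\theta]-w\big|+|\tilde z-\bar z|\le\tfrac12\Delta_{i+1}+\big|\tilde\epsilon-\tfrac12(\epsilon'+\epsilon'')\big|.$$

We insert this into (9) and take maxima over the $M_i$ calls of depth $i$:

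$$\Delta_i\le\Gamma\Big(\tfrac12\Delta_{i+1}+\max\big|\tilde\epsilon-\tfrac12(\epsilon'+\epsilon'')\big|\Big)+\max|\epsilon-\tilde\epsilon| .$$

Each function under a maximum has $L_{pq',\sigma}$-norm at most $2\epsilon_{\max}$. Lemma 3(b) gives $\|\Delta_i\|_\star\le\frac12\|\Delta_{i+1}\|_\star+4M_i^{1-\tau}\mathcal E$. Since $M_{i+1}=2M_i$, this reads

$$\frac{\|\Delta_i\|_\star}{M_i}\le\frac{\|\Delta_{i+1}\|_\star}{M_{i+1}}+4M_i^{-\tau}\mathcal E.\tag{10}$$

*Calls of depth $\ell$.* Index these calls by $a=1,\dots,M_\ell$. For call $a$, let $F^{(a)}x=[\mathcal Gx+\xi_0/\theta]$, with the backup and the carry of that call. These are fixed maps, because the run is fixed. By Lemma 1(b), $|F^{(a)}x-F^{(a)}x'|\le\Gamma|x-x'|$.

We treat all these calls together. On $X=S\times\{1,\dots,M_\ell\}$, define

$$F\big((x_a)_a\big)=(F^{(a)}x_a)_a,\qquad\|(x_a)_a\|=\big\|\max_a|x_a|\big\|_\star .$$

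By the monotonicity of $\Gamma$,

$$\max_a|F^{(a)}x_a-F^{(a)}x'_a|\le\Gamma\max_a|x_a-x'_a| .$$

So $F$ is nonexpansive for $\|\cdot\|$ and is a $\gamma$-contraction for $\|\cdot\|_\infty$.

All calls to Anchor follow the same schedule. Grouping their $t$-th iterates, for each $t$, therefore gives one execution of Anchor for $F$. Truncation is 1-Lipschitz, so by Lemma 3(b) each step of this execution has error at most $\delta=M_\ell^{1-\tau}\mathcal E$. Lemma 5 yields

$$\big\|\max_a|F^{(a)}w_a-w_a|\big\|_\star\le2\gamma^kV+8hM_\ell^{1-\tau}\mathcal E .$$

In call $a$, we have $|v_a-w_a|\le|F^{(a)}w_a-w_a|+|\tilde\epsilon_a|$. Together with (9) and Lemma 3(b), this gives $\|\Delta_\ell\|_\star\le2\gamma^kV+(8h+3)M_\ell^{1-\tau}\mathcal E$. In particular,

$$\frac{\|\Delta_\ell\|_\star}{M_\ell}\le2\gamma^kV+(8h+3)M_\ell^{-\tau}\mathcal E.\tag{11}$$

*Conclusion.* Combining (8), (10) for $i=0,\dots,\ell-1$, and (11), we obtain

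$$\|\xi\|_\star\le\Big(4\sum_{i=0}^{\ell-1}M_i^{-\tau}+(8h+3)M_\ell^{-\tau}\Big)\mathcal E+2\gamma^kV=\Lambda\mathcal E+2\gamma^kV .$$

We apply Lemma 4 to (7), with $\mathcal K_q\le\mathcal C_q$ and $\|\bar\epsilon\|_{pq',\sigma}\le\epsilon_{\max}$. This gives the stated bound on the duality gap. The first inequality of the theorem follows from $v_\mu\le v^*\le\hat v_\nu$. □

## F Proof of Theorem 3

Let $S=\{0,1,\dots,L\}$. In state $0$, Player 1 has $L$ actions, and action $a$ leads to state $a$. The states $1,\dots,L$ are absorbing. Player 2 has a single action everywhere. Let $\rho$ be the point mass at $0$, and let $\sigma$ be uniform on $\{1,\dots,L\}$.

After $t\ge1$ steps, the state distribution is supported on $\{1,\dots,L\}$. By convexity, the norm of its density is largest for a point mass, where it equals $L^{1/q'}$. A stationary strategy attains this point mass at all times $t\ge1$. Hence $\mathcal C_q=\mathcal K_q=L^{1/q'}$.

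For $a\in\{1,\dots,L\}$, let the reward $r_a$ equal $\mathcal C_q^{1/p}\epsilon_{\max}$ at state $a$ and zero elsewhere. Then $\|r_a\|_{pq',\sigma}=\epsilon_{\max}$. Let every evaluation step return $\gamma\mathcal P_{\mu,\nu}v$. Its error is $-r_a$, which is admissible, and the answer does not depend on $a$. The set of greedy pairs does not depend on $a$ either, and we break ties in the same way for all $a$.

The law of the output $\pi$ is therefore the same in the $L$ games. Some action $a$ is chosen at time $0$ with probability at most $1/L$. In the game with reward $r_a$, every other action loses $\frac\gamma{1-\gamma}\mathcal C_q^{1/p}\epsilon_{\max}$ at state $0$. This proves the first claim.

If $q'=\infty$, then $\mathcal C_q=1$. Let $r_a$ equal $\epsilon_{\max}$ at state $a$, $-\epsilon_{\max}$ at the other absorbing states, and zero at state $0$. Its norm is still $\epsilon_{\max}$, and the loss of a wrong action is doubled. □
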